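# Linear separation with concave costs of distances: the trade-off between running time and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Plastria and Carrizosa showed that a hyperplane minimizing the sum of concave functions of the distances of misclassified points can be found among those through $d$ data points. Enumerating them is impractical in high dimension, and we ask how much accuracy must be given up to save time. For $\ell_q$ distances and any efficiently computable concave costs, a randomized algorithm reaches the approximation ratio $O(\rho\log 2\rho)$, $1\le\rho\le d$, in time $2^{O(d/\rho)}$ times a polynomial. For $\ell_1$ distances and the cost $s^p$, $0<p<1$, the ratio is $O(\rho^{1-p}\log 2\rho)$. Under the randomized Exponential Time Hypothesis, and with repeated data points allowed, these exponents are optimal along the whole trade-off. In time $2^{O(d^\theta)}$, $0<\theta<1$, the best exponent of $d$ in the ratio is $1-\theta$ for bounded costs, including the number of misclassified points. It is $(1-\theta)(1-p)$ for the cost $s^p$ with $\ell_1$ distances. The algorithm also applies to hyperplane approximation.

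**Keywords** Linear separation · Concave costs · Approximation algorithms · Exponential Time Hypothesis

**Mathematics Subject Classification** 90B85 · 90C26 · 68Q17 · 68W25

## 1 Concave costs in high dimension

Let $A,B$ be finite families of rational points in $\mathbb R^d$, repetitions being allowed. A pair $x=(u,\beta)$ with $u\ne0$ defines a hyperplane, and gives each data point $i$ the residual

$$r_i(x)=\beta-\langle u\,;a\rangle\ \text{ if $i$ is the point } a\in A,\qquad r_i(x)=\langle u\,;b\rangle-\beta\ \text{ if $i$ is the point } b\in B .$$

The point is misclassified when $r_i(x)>0$. We assume that every hyperplane misclassifies some point, which can be checked by linear programming.

Distances are measured by the $\ell_q$ norm $\gamma$, where $q\ge1$ is a fixed rational number or $\infty$, and $\gamma^\circ$ is the dual norm. Let $\mathcal F$ be the set of concave functions $f:\mathbb R^+\to\mathbb R^+$ with $f(0)=0$, other than the zero function. Each $f\in\mathcal F$ is nondecreasing, subadditive and positive for $s>0$, and

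$$f(\lambda s)\ge\lambda f(s)\qquad(0\le\lambda\le1).\tag{1}$$

Given costs $f_i\in\mathcal F$, Plastria and Carrizosa (2014) considered the problem

$$\min_{u\neq0,\ \beta}\ F(u,\beta)\stackrel{\rm def}{=}\sum_i f_i\!\left(\frac{r_i(u,\beta)^+}{\gamma^\circ(u)}\right).\tag{2}$$

Throughout, each cost comes with a polynomial-time routine which, for rational $s$, returns a rational $\tilde f(s)$ between $f(s)$ and $2f(s)$.

The step function, equal to 1 for $s>0$, counts the misclassified points (Mangasarian 1994), and $f(s)=s$ gives the model of Mangasarian (1999). The powers $s^p$, $0<p<1$, were advocated by Stam (1997). Plastria and Carrizosa (2014) also proposed $\min\{s/C,1\}$ and $1-e^{-Cs}$. Their Theorem 3 states that (2) has an optimal hyperplane containing $d$ affinely independent data points. For $n$ points this leaves $O(n^d)$ candidates, and for large $d$ they suggest local search, as in Plastria et al. (2010).

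Guarantees in high dimension have mainly been studied for the step function. Helly's theorem gives the ratio $d+1$ in polynomial time, while the ratio $2^{\log^{1-\varepsilon}d}$ is impossible unless NP has quasi-polynomial algorithms (Arora et al. 1997; Amaldi and Kann 1998). Munteanu et al. (2026) give conditional lower bounds exponential in $d$ for exact and nearly exact classification. Minimizing a sum of $p$-th powers over a polyhedron is strongly NP-hard (Ge et al. 2011). For related problems on codes and lattices, polynomial factors have recently been shown NP-hard by algebraic methods, see Gao (2026) and Hair and Sahai (2026).

NP-hardness, however large the factor, does not say how much a larger time budget helps. It leaves open, for instance, whether time $2^{\sqrt d}$ suffices for the ratio $d^{0.01}$. The purpose of this paper is to determine the whole trade-off, as Chalermsook et al. (2013) did for independent sets. It is governed by the growth of the cost, through two conditions with $0\le p\le1$:

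$$f(\lambda s)\le C\lambda^pf(s)\quad\text{for all } s>0,\ 0<\lambda\le1,\tag{3}$$

$$\frac{\log f(s)}{\log s}\le p+o(1)\quad\text{as } s\to0,\ \text{ or as } s\to\infty.\tag{4}$$

Every cost satisfies (3) with $p=0$, every bounded cost satisfies (4) with $p=0$, and $s^p$ satisfies both with exponent $p$.

Let $0<\theta<1$, and allow time $2^{O(d^\theta)}$ times a polynomial in the input size. Under (3), Theorem 3 below gives the ratio $O(d^{(1-\theta)(1-p/q)}\log d)$. Under (4), Theorem 9 excludes the ratio $d^{(1-\theta)(1-p)-\varepsilon}$. This lower bound is the main result. It assumes the randomized Exponential Time Hypothesis (ETH): no randomized algorithm decides 3-SAT with $K$ clauses in time $2^{o(K)}$ (Impagliazzo et al. 2001). The two exponents coincide when $p=0$ or $q=1$. When $p>0$ and $q>1$ a gap remains.

## 2 The sampling algorithm

Fix an integer $t$ with $1\le t\le d$, and put $\rho=d/t$. The algorithm draws a sample of constraints, in the hope that an optimal hyperplane violates none of them. For counting errors this idea is classical (Kearns and Li 1993; Berman and Karpinski 2002). To exploit (3) we combine it with the minimization of a sum of largest terms (Ogryczak and Tamir 2003). Two lemmas are needed first.

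**Lemma 1** *One can list $2^{O(t)}d$ rational vectors with the following property. For every $u$ with $\gamma^\circ(u)=1$, some listed $v$ satisfies $\gamma(v)\le1$ and $\langle v\,;u\rangle\ge1/(4\rho^{1-1/q})$.*

*Proof* Split the coordinates into at most $2\rho$ blocks of size at most $t$. Take a rational $g$ between $t^{-1/q}/4$ and $t^{-1/q}/2$. List the vectors $gk$, where $k$ is an integer vector supported on one block and $\|k\|_1\le4t$.

The restriction of $u$ to some block has dual norm at least $1/(2\rho^{1-1/q})$. Take a unit vector on that block attaining this norm, and round its coordinates towards zero to multiples of $g$. The result is listed, lies in the unit ball, and has moved by at most $1/2$. □

Let $n$ be the larger of $2d$ and the number of data points. Let $x^*=(u^*,\beta^*)$ be an optimal solution through $d$ affinely independent data points, with $\gamma^\circ(u^*)=1$. Write $r_i^*=r_i(x^*)^+$ and $F^*=F(x^*)>0$. By Cramer's rule there is a computable $T$, polynomial in the input size, such that $\|x^*\|_2\le2^T$ and all nonzero $r_i^*$ lie in $[2^{-T},2^T/d]$.

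Take a rational $\kappa$ between $4\rho^{1-1/q}$ and $8\rho^{1-1/q}$. Suppose for the moment that we know a vector $v$ and a number $V$ with

$$\gamma(v)\le1,\qquad\langle v\,;u^*\rangle\ge1/\kappa,\qquad F^*\le V\le2F^*.\tag{5}$$

An *item* is a pair $e=(i,h)$, where $i$ is a data point and $1\le h\le22\lceil\rho\rceil n$ is an integer. Its threshold $\tau_e$ is the largest $\tau$ in the grid $\{0\}\cup\{2^j:|j|\le T\}$ with $\tilde f_i(\tau)\le hV/n$. We write $r_e=r_i$, and say that $(x,\zeta)$ *violates* $e$ if $r_e(x)>\zeta\tau_e$. For a set $S$ of items consider the convex quadratic program

$$\begin{array}{ll}\min & d\zeta+4^{-T}\|x\|_2^2+\displaystyle\sum_{e\in S,\ \tau_e>0}\big(r_e(x)/\tau_e-\zeta\big)^+\\ \text{s.t.} & r_e(x)\le0\quad(e\in S,\ \tau_e=0),\qquad\langle v\,;u\rangle\ge1/\kappa,\qquad\zeta\ge1/\rho.\end{array}\tag{6}$$

Let $E$ be the set of items not violated by $(x^*,1)$. For $S\subset E$ the program is feasible. We denote by $\mathrm{val}(S)$ its value, by $x_S$ its unique optimal $x$, and by $\zeta_S$ its largest optimal $\zeta$.

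The next lemma is a form of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

**Lemma 2** *Let $S$ contain each item of $E$ independently with probability $\pi$. Then $(x_S,\zeta_S)$ violates at most $d$ items of $S$, and on average at most $(2d+2)/\pi$ items of $E\setminus S$.*

*Proof* If more than $d$ items of $S$ were violated, increasing $\zeta$ would lower the objective.

Call $e\in S$ essential if $\mathrm{val}(S\setminus\{e\})<\mathrm{val}(S)$. The optimality conditions of (6) are $d+2$ linear equations in the multipliers. The multiplier $\lambda_e$ of an item ranges over a subinterval of $[0,1]$ if $\tau_e>0$, and of $[0,\infty)$ otherwise. It is fixed at 1 for violated items and at 0 for slack ones.

Fix the multipliers of the last two constraints, and choose a vertex of the polyhedron of admissible $\lambda$. At most $d+2$ of its coordinates are interior to their ranges. The equation for $\zeta$ gives $\sum_{\tau_e>0}\lambda_e\le d$, so at most $d$ further coordinates are nonzero. Items with $\lambda_e=0$ are not essential. Hence at most $2d+2$ items are essential.

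If $e\in E\setminus S$ is violated by $(x_S,\zeta_S)$, then it is violated by every optimal solution for $S$, and so it is essential in $S\cup\{e\}$. The set $S\cup\{e\}$ is $\pi/(1-\pi)$ times as likely as $S$. Summing over $S$ and $e$ gives the result. □

**Theorem 3** *Let all costs satisfy (3) with the same $C$ and $p$, let $1\le t\le d$ be an integer, and let $\rho=d/t$. A randomized algorithm, running in time $2^{O(t)}$ times a polynomial in the input size, returns with probability at least $2/3$ a solution of (2) within a factor*

$$O\big(\rho^{1-p/q}\log2\rho\big)$$

*of the optimum. The implied constant depends only on $C$.*

*Proof* Assume (5). Sample each item independently with probability $\pi=t/n\le1/2$, and solve (6).

Let $1/\rho\le\zeta\le1$, and suppose that $(x^*,\zeta)$ violates $e=(i,h)$. The grid value $\tau'$ following $\tau_e$ exists and is at most $2r_i^*/\zeta$. Therefore

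$$hV/n<\tilde f_i(\tau')\le4f_i(r_i^*)/\zeta .$$

Summing over $i$, we see that $(x^*,\zeta)$ violates at most $4n/\zeta$ items. In particular $S\subset E$ with probability at least $(1-\pi)^{4n}\ge4^{-4t}$. We condition on this event, so that Lemma 2 applies.

Evaluating (6) at $(x^*,1/\rho)$ gives

$$d\zeta_S\le\mathrm{val}(S)\le t+1+\int_{1/\rho}^1\big|\{e\in S:\ (x^*,\zeta)\text{ violates }e\}\big|\,d\zeta .$$

The integral has mean at most $4t\ln\rho$. By Markov's inequality and Lemma 2, with probability at least $1/2$ we have both

$$\zeta_S\le(2+16\ln\rho)/\rho$$

and that $(x_S,\zeta_S)$ violates at most $16\rho n+d+4n\le21\rho n$ items in all.

The violated items of point $i$ are $(i,1),\dots,(i,c_i)$ for some $c_i\ge0$. The item $(i,c_i+1)$ exists and is not violated, so $f_i(r_i(x_S)^+/\zeta_S)\le(c_i+1)V/n$. Hence

$$\sum_if_i\big(r_i(x_S)^+/\zeta_S\big)\le22\rho V .$$

The normal vector $u$ of $x_S$ has $\gamma^\circ(u)\ge\langle v\,;u\rangle\ge1/\kappa$, and $\kappa\zeta_S\le8(2+16\ln\rho)\rho^{-1/q}$. By (1) and (3),

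$$F(x_S)\le8(2+16\ln\rho)\cdot C\rho^{-p/q}\cdot22\rho V .$$

It remains to secure (5). Try every $v$ from Lemma 1 and every $V=2^k\tilde f_i(2^j)$ with $|j|\le T$ and $0\le k\le\log_2(4n)$. The largest term of $F^*$ is at least $F^*/n$, so one of these pairs satisfies (5). Repeat each trial $2^{O(t)}$ times, discarding infeasible programs. Finally, estimate $F$ within a constant factor at each solution found, and return the best. □

## 3 The gap property

For the lower bound we construct a polytope whose points are either very sparse or necessarily spread over almost all coordinates. Two features are essential. The sparse point must have almost linearly many nonzero coordinates, and the dimension must be almost equal to the number of coordinates in the spread case.

The construction uses local distributions in the sense of Sherali and Adams (1990), and conditioning as in Barak et al. (2011). Local views are assembled through hash trees, an idea from cryptographic proof systems (Kilian 1992; Kalai et al. 2014). Here the hash functions are lossless expanders, and no cryptographic assumption is made. Objects of this kind were used for near-linear inapproximability by Umans (1999).

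We begin with two known tools. The first is a routing argument as in Dinur and Meir (2011). For a vertex $v$ of a cube $\{0,1\}^L$, let $N[v]$ consist of $v$ and its neighbours.

**Lemma 4** *Given a 3-SAT formula with $K$ clauses, one can compute in polynomial time an integer $L=m^3$ with $K\le2^L\le K^{1+o(1)}$, and a test for each $v\in\{0,1\}^L$. The test is a circuit of size polynomial in $L$, reading labels of $O(L)$ bits on $N[v]$. If the formula is satisfiable, some labelling passes all tests. Otherwise every labelling fails a fraction at least $c_0/L$ of them, where $c_0>0$ is an absolute constant.*

*Proof* By Dinur (2007), building on Ben-Sasson and Sudan (2008), the formula can be replaced by one with $K\log^{O(1)}K$ clauses which is satisfiable in the first case, while in the second every assignment violates a constant fraction of the clauses. We may assume that each variable occurs a bounded number of times (Papadimitriou and Yannakakis 1991). Take disjoint copies until the number of clauses lies between $2^L/10$ and $2^L/3$, for the least suitable $L=m^3$ with $2^L\ge K$. This costs a factor $2^{O(m^2)}$.

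Place the variables at distinct vertices, and likewise the clauses. The incidences split into $O(1)$ matchings, each of which extends to a permutation of the cube. Every such permutation is a product of at most $2L$ efficiently computable permutations that move each vertex by at most one edge (Beneš 1965). So each incidence is joined by a path, and each vertex is visited $O(L)$ times.

A label holds the value of the variable placed at the vertex, and one bit for each visit of a path. The test checks that these bits are copied correctly along the paths, and that the clause placed at the vertex is satisfied. Each failed test accounts for $O(L)$ violated clauses. □

The second tool is Theorem 1.3 of Guruswami et al. (2009). Write $[D]=\{1,\dots,D\}$. For a fixed $\alpha>0$, any $k\le2^a$ and any $\eta>0$, it gives an efficiently computable map $\Gamma:\{0,1\}^a\times[D]\to\{0,1\}^{a'}$ with

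$$D=O\big((a\log k/\eta)^{1+1/\alpha}\big),\qquad a'\le2\log_2D+(1+\alpha)\log_2k+1,\tag{7}$$

such that, for a uniform *seed* $y\in[D]$,

$$\mathbb E_y\,|\Gamma(S,y)|\ge(1-\eta)|S|\qquad\text{whenever }|S|\le k.\tag{8}$$

Padding the output or repeating all seeds equally often preserves (8). Call a value of a random variable *$\tau$-heavy* if it has probability at least $\tau$.

**Lemma 5** *Let $Z\in\{0,1\}^a$ have law $\mu$, and put $X_y=\Gamma(Z,y)$. Order the strings by decreasing $\mu$, and let $\psi_y(x)$ be the first preimage of $x$ under $\Gamma(\cdot,y)$, or any string if there is none.*

*(a) If $\mu$ has at most $k$ atoms, then $\mathbb E_y\Pr[Z\ne\psi_y(X_y)]\le\eta$.*

*(b) Let $\mu$ be arbitrary and $k\tau\eta\ge1$. Say that a failure occurs if $X_y$ is $\tau$-heavy, and $Z\ne\psi_y(X_y)$ or $\mu(Z)<\tau/2$. Then $\mathbb E_y\Pr[\text{failure}]\le6\eta$.*

*Proof* (a) We have

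$$\Pr[Z=\psi_y(X_y)]=\int_0^\infty\big|\Gamma(\{z:\mu(z)>s\},y)\big|\,ds,$$

and by (8) the mean over $y$ is at least $1-\eta$.

(b) Cut the ordered strings into consecutive blocks $S_1,S_2,\dots$ of size $k$, the last possibly smaller. By the argument for (a), the strings of $S_1$ that are not first preimages have mean mass at most $\eta$.

There are at most $1/\tau\le\eta k$ heavy values. For $j\ge2$, the number of strings of $S_j$ mapped to heavy values is at most $\eta k+|S_j|-|\Gamma(S_j,y)|$, which has mean at most $2\eta k$. Each such string has mass at most $\mu(S_{j-1})/k$. Thus the event that $X_y$ is heavy and $Z\ne\psi_y(X_y)$ has mean probability at most $3\eta$.

Finally, if $x$ is heavy and $\mu(\psi_y(x))<\tau/2$, then the other preimages of $x$ together outweigh $\psi_y(x)$. Such first preimages add at most another $3\eta$. □

We now describe the polytope. Fix a rational $c>0$ and an integer $R\ge2$, on which implied constants may depend. Apply Lemma 4 to a formula with $K$ large, and put

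$$h=\lceil cL/R\rceil,\qquad\ell=\lceil(1+2/R)h\rceil .$$

*The outer tree.* For $0\le j\le m^2$ let $V_j=\{0,1\}^{L-jm}$. Deleting the last $m$ coordinates sends a vertex to its parent, so each vertex of $V_j$, $j\ge1$, has $2^m$ children. If $u$ has parent $v$, all vertices of $N[u]$ have their parents in $N[v]$.

Apply (7) with $\alpha=R$, size bound $k'=(L+1)2^{(R+1)\ell}$ and error $\eta'=L^{-5}$. For a suitable $\ell'=O(L)$, at least the length of a label, this gives

$$\Gamma':\{0,1\}^{2^m\ell'}\times[D]\to\{0,1\}^{\ell'},\qquad2^m\le D\le2^{(1+2/R)m}.$$

A labelling determines *symbols* $s(v,y)\in\{0,1\}^{\ell'}$ for $v\in V_j$ and $y\in[D]^j$. For $j=0$ the symbol is the padded label. For $j\ge1$ and $y\in[D]^{j-1}$, let $z(v,y)$ be the list of the symbols $s(u,y)$ of the children $u$ of $v$, and set

$$s(v,(y,y_j))=\Gamma'(z(v,y),y_j).$$

For $j\ge1$, $v\in V_j$ and $y\in[D]^{j-1}$, the *window* $W(v,y)$ of level $j$ is a circuit with gates of fan-in at most two. Its inputs are the $z(v',y)$, $v'\in N[v]$. It computes $s(v',(y,y_j))$ for all $v'\in N[v]$ and all $y_j\in[D]$. If $j=1$ it also evaluates the tests at the children of $v$. Every window has at most $2^H$ wires, where $H=O(m)$. The number of windows of level $j$ is $2^{L-jm}D^{j-1}$, which lies between $2^{L-m}$ and $2^{(1+2/R)L}$.

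For $v\in V_j$ and $y\in[D]^j$, the *port* $U(v,y)$ is the list of bits of the symbols $s(v',y)$, $v'\in N[v]$. If $j\ge1$, it appears among the outputs of $W(v,(y_1,\dots,y_{j-1}))$. If $j<m^2$, it appears among the inputs of $W(\mathrm{parent}(v),y)$. We regard it as a port of these two windows only.

*The inner trees.* Apply (7) with $\alpha=1/R$, $\eta=2^{-\lceil m^{3/2}\rceil}$ and $k=2^{h+H}/\eta$. Since $h$ has order $m^3$, for large $K$ this gives

$$\Gamma:\{0,1\}^{2\ell}\times[D_0]\to\{0,1\}^\ell,\qquad D_0=2^{O(m^{3/2})}.$$

A *part* of a window $W$ is $W$ itself or one of its ports. For each part, place its wires, with repetitions, at the leaves of a complete binary tree of height $H$. A port gets the same tree in both its windows.

For a node $w$ of height $j$ and $y\in[D_0]^j$, introduce a variable $X_w^y\in\{0,1\}^\ell$. At a leaf it stands for the wire, padded with zeros. At a node with children $w_0,w_1$ it is subject to the *hash relation*

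$$X_w^{(y,y_j)}=\Gamma\big((X_{w_0}^y,X_{w_1}^y),y_j\big).$$

The variables at height $H$ are the *roots* of the part. The variables of $W$ are its wires and the tree variables of all its parts. There are $2^{O(m^{5/2})}=K^{o(1)}$ of them. The *relations* of $W$ are the hash relations, the gates, and the requirement that its tests, if any, accept. Each relation involves at most three variables.

*The polytope.* For each window $W$ and each set $J$ of at most $R+3$ of its variables, introduce a *table*, with one nonnegative coordinate for each assignment to $J$. The polytope $P$ is defined by the following linear equations.

1. Each table sums to 1, and vanishes on assignments violating a relation of $W$ contained in $J$.
2. If $I\subset J$, the table of $I$ in $W$ is the marginal of the table of $J$ in $W$.
3. If $J$ consists of variables of a port shared by two windows, its two tables are equal.

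The tables of a window need not come from a single distribution. Each probability below is therefore taken in a table containing all the variables concerned, and by condition 2 the choice of table is immaterial.

**Lemma 6** *Suppose that consistent distributions, respecting the hash relations, are given on all sets of at most four variables of a part $U$. Then to each root $X$ of $U$ one can associate a map $\varphi_X$ from its values to assignments of the wires of $U$, depending only on these distributions, as follows. For each wire $\omega$ of $U$ and a root $X$ with uniformly random seeds,*

$$\mathbb E\,\Pr\big[X\text{ is }2^{-h}\text{-heavy and }\varphi_X(X)_\omega\ne\omega\big]\le6H\eta .$$

*Proof* Fix the seeds $y_1,\dots,y_H$, and write $X_w$ for the resulting variable at node $w$. Let $w$ have height $j\ge1$. The pair $Z=(X_{w_0},X_{w_1})$ has a law that does not depend on $y_j$. Apply Lemma 5(b) to it with $\tau_j=2^{-h-H+j}$, and let $\psi_w$ be the resulting map.

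Starting from the value of the root and applying the maps $\psi_w$ downwards, we obtain a guess for every $X_w$. The guesses at the leaves define $\varphi_X$, using the first leaf of each wire.

Call $w$ correct if $X_w$ equals its guess and is $\tau_j$-heavy. The root is correct exactly when it is $2^{-h}$-heavy. If $w$ is correct and no failure occurs at $w$, both children are correct, because $\tau_j/2=\tau_{j-1}$.

Now use the distribution of the four variables $X,X_w,X_{w_0},X_{w_1}$. The probability that the root is correct and a given child of $w$ is not exceeds the same probability for $w$ by at most the probability of a failure at $w$. On average this is at most $6\eta$. Summing along the path to $\omega$ completes the proof. □

Given a point of $P$, let $\Lambda_W$ be the sum of all coordinates smaller than $2^{-Rh}$ in the tables of $W$, and put

$$\delta_W=6R\,2^H(\Lambda_W+6RH\eta).$$

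An assignment to the wires of $W$ is *valid* if it satisfies all gates and tests of $W$. Distances between distributions are in total variation.

**Lemma 7** *Each point of $P$ determines a distribution $\mu_W$ on the wire assignments of every window, and a distribution $\nu_U$ on those of every port, such that*

*(a) $\mu_W$ has at most $2^{(R+1)\ell}$ atoms;*

*(b) $\mu_W$ gives mass at most $\delta_W$ to invalid assignments;*

*(c) for each port $U$ of $W$, the marginal of $\mu_W$ on $U$ is within distance $\delta_W$ of $\nu_U$.*

*Proof* Let $U_1,\dots,U_R$ be parts of $W$, and let $J=(X_1,\dots,X_R)$, where $X_i$ is a root of $U_i$ and all seeds are independent and uniform. We decode the value of $J$ as follows.

Conditioning on values of $X_1,\dots,X_{i-1}$ gives consistent distributions on all sets of four variables of $U_i$, since tables on $R+3$ variables are available. These distributions do not depend on the seeds of $X_i$. Take the first $i$ for which $X_i$ is $2^{-h}$-heavy in this conditional sense, and let $\mathrm{dec}(J)$ be the assignment given by Lemma 6. If there is no such $i$, set all wires to zero.

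In the last case the value of $J$ has probability less than $2^{-Rh}$. This case therefore has total probability at most $\Lambda_W$. Hence, for every wire $\omega$ common to $U_1,\dots,U_R$,

$$\mathbb E\,\Pr[\mathrm{dec}(J)_\omega\ne\omega]\le\Lambda_W+6RH\eta\stackrel{\rm def}{=}\xi.\tag{9}$$

Let $\mu_W$ be the law of $\mathrm{dec}(J)$, averaged over the seeds, when all $U_i$ equal $W$. Define $\nu_U$ in the same way when all $U_i$ equal $U$. By condition 3, $\nu_U$ is the same in both windows of $U$.

There are $K^{o(1)}$ choices of seeds and at most $2^{R\ell}$ values of $J$, which proves (a).

A gate holds with probability 1 in the table of $J$ together with its wires. By (9), $\mathrm{dec}(J)$ violates it with mean probability at most $3\xi$. The same holds for the acceptance of a test. There are at most $2\cdot2^H$ such relations, which proves (b).

For (c), draw $R$ roots of $U$ and $R$ roots of $W$. Let $J_s$ use the roots of $U$ in the first $s$ positions and those of $W$ in the others. The sequences $J_s$ and $J_{s+1}$ together involve at most $R+1$ variables, so they fit in one table with any wire $\omega$ of $U$. By (9), their decodings differ at $\omega$ with mean probability at most $2\xi$. Their laws on $U$ are thus within distance $2^{H+1}\xi$. Summing over $s=0,\dots,R-1$ proves (c). □

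**Theorem 8** *Fix rationals $c>0$ and $\varepsilon>0$. Given a 3-SAT formula with $K$ clauses, $K$ large, one can compute in polynomial time an integer system $P=\{x\in\mathbb R^N:Gx=g,\ x\ge0\}$ with $N\le K^{1+c+\varepsilon}$, whose equations force each of the groups of a partition of the coordinates to sum to 1, such that*

*(i) if the formula is satisfiable, $P$ contains a 0–1 point with at most $K^{1+\varepsilon}$ ones;*

*(ii) otherwise every $x\in P$ satisfies*

$$\sum_{i:\ x_i\le K^{-c}}x_i\ \ge\ K^{1-\varepsilon}.$$

*Proof* The polytope above has at most $K^{1+2/R+o(1)}$ tables, each with at most

$$2^{(R+3)\ell}\le K^{c(1+3/R)(1+2/R)+o(1)}$$

coordinates. A large $R$ gives the bound on $N$, and the construction takes polynomial time. A labelling that passes all tests gives values to all variables. The corresponding point masses form a point of $P$ with a single one in each table, which proves (i).

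For (ii), take a point of $P$ and the distributions of Lemma 7. We build a random labelling from them.

Let $v\in V_j$, $j\ge1$, and $y\in[D]^{j-1}$. The string $z(v,y)$ is an input of the windows $W(v',y)$, $v'\in N[v]$. Average its laws under these at most $L+1$ distributions. The average has at most $k'$ atoms. Lemma 5(a), applied to $\Gamma'$, gives maps $\psi_{v,(y,y_j)}$. Under each single one of these windows, they recover $z(v,y)$ from its hash except with probability $(L+1)\eta'$, on average over $y_j$.

Draw $y\in[D]^{m^2}$ uniformly. At each level we use the appropriate prefix of $y$ without changing notation. Draw a symbol for the top vertex from the distribution $\nu$ of its port. Apply the maps $\psi_{v,y}$ downwards to obtain a symbol for every vertex, and in particular a labelling of $V_0$.

For fixed $y$, let $\Delta(v,y)$ be the distance between $\nu_{U(v,y)}$ and the law of the symbols so obtained on $N[v]$. It is zero at the top.

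Let $u$ be a child of $v\in V_j$, and let $W=W(v,y)$. The symbols obtained on $N[u]$ are a function $\Psi$ of those obtained on $N[v]$. Under $\mu_W$, the same function $\Psi$ sends the port $U(v,y)$ to the port $U(u,y)$, unless the assignment is invalid or some $\psi_{v',y}$, $v'\in N[v]$, errs. Let $e(v,y)$ be the probability of the latter event. Its mean over $y_j$ is at most $(L+1)^2\eta'$. Using Lemma 7(b) once and Lemma 7(c) twice,

$$\Delta(u,y)\le\Delta(v,y)+3\delta_W+e(v,y).$$

At level zero, Lemma 7 shows that $\nu_{U(u,y)}$ fails the test at $u$ with probability at most $2\delta_W$.

For uniform $u\in V_0$ and $y$, the window met at level $j$ is uniform among the windows of that level. Let $\bar\delta_j$ be the mean of $\delta_W$ over these windows. The expected fraction of failed tests is at least $c_0/L$ by Lemma 4, so

$$\frac{c_0}{L}\le m^2(L+1)^2L^{-5}+5\sum_{j=1}^{m^2}\bar\delta_j .$$

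The first term on the right is $o(1/L)$. Thus $\bar\delta_j\ge c_0/(10L^2)$ for some $j$. Since $H=O(m)$ and $\eta\le2^{-m^{3/2}}$, the mean of $\Lambda_W$ at that level is at least $2^{-O(m)}$. The level has at least $2^{L-m}$ windows, so

$$\sum_W\Lambda_W\ge2^{L-O(m)}\ge K^{1-\varepsilon}.$$

All coordinates counted in this sum are smaller than $2^{-Rh}\le K^{-c}$. □

## 4 The lower bound

**Theorem 9** *Let $f\in\mathcal F$ satisfy (4) with $p<1$. Fix $q$, $0<\theta<1$ and $0<\varepsilon<(1-\theta)(1-p)$. Consider Problem (2) with the cost $f$ at every data point, repetitions being allowed. Under the randomized ETH, no randomized algorithm running in time $2^{O(d^\theta)}$ times a polynomial in the input size returns, with probability at least $2/3$, a solution within a factor*

$$d^{(1-\theta)(1-p)-\varepsilon}$$

*of the optimum.*

*Proof* Choose a rational $c$ slightly below $1/\theta-1$, and then a small rational $\varepsilon'>0$, such that

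$$(1+c+\varepsilon')\theta<1,\qquad c(1-p)-2\varepsilon'>(1+c+\varepsilon')\big((1-\theta)(1-p)-\varepsilon\big).\tag{10}$$

This is possible because at $c=1/\theta-1$ and $\varepsilon'=0$ the second inequality holds with margin $\varepsilon/\theta$. Let $P\subset[0,1]^N$ be given by Theorem 8 for $c$ and $\varepsilon'$.

Take $\sigma=1$ if (4) holds as $s\to0$, and $\sigma=\lceil K^c\rceil$ otherwise. In both cases

$$f(\sigma K^{-c})\ge K^{-cp-o(1)}f(\sigma).\tag{11}$$

Let $d=N+1$, write $u=(u_0,w)$ with $w\in\mathbb R^N$, and consider the cone

$$\mathcal C=\{u:\ NGw=u_0g,\ w\ge0,\ u_0\ge0\}.$$

Its nonzero elements are the positive multiples of the vectors $(1,x/N)$, $x\in P$. Write it as $\{u:\langle c_j\,;u\rangle\le0\ \text{for all }j\}$ with integer vectors $c_j$. By the theorem of Hoffman (1952) and Cramer's rule, one can compute an integer $\Theta$ of polynomial length such that the $\ell_1$ distance from any $u$ to $\mathcal C$ is at most $\Theta\max_j\langle c_j\,;u\rangle^+$.

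Let $M=2\max\{N,\lceil K^{1+c}\rceil\}$. The family $A$ consists of $M$ copies of the origin. The family $B$ consists of

- $M$ copies of the origin;
- $M$ copies of each point $\sigma N\Theta c_j$;
- the points $(0,\sigma Ne_i)$, $i=1,\dots,N$, where the $e_i$ are the coordinate vectors.

The instance has polynomial size. A hyperplane without misclassified points would have $\beta=0$, $u\in\mathcal C$ and $w\le0$. This forces $u=0$, since $0\notin P$, so our standing assumption holds.

If the formula is satisfiable, take the point $x$ of Theorem 8(i), with $u=(1,x/N)$ and $\beta=0$. As $\gamma^\circ(u)\ge1$,

$$F(u,\beta)\le K^{1+\varepsilon'}f(\sigma).\tag{12}$$

Suppose that the formula is not satisfiable. Take any $(u,\beta)$ with $\gamma^\circ(u)=1$, and write $F=F(u,\beta)$. Let $\hat u$ be a point of $\mathcal C$ nearest to $u$ in the $\ell_1$ norm, at distance $\Delta$.

The copies of the origin contribute $Mf(|\beta|)$ to $F$. By subadditivity, together with the copies of the most violated $c_j$ they contribute at least $Mf(\sigma N\Delta)$. Hence

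$$F\ge\frac M2\big(f(|\beta|)+f(\sigma N\Delta)\big).\tag{13}$$

If $\Delta\ge1/2$, this gives $F\ge K^{1+c}f(\sigma)$.

If $\Delta<1/2$, then $\gamma^\circ(\hat u)>1/2$. So $\hat u=\hat u_0(1,x/N)$ for some $x\in P$, and $\hat u_0\ge1/4$ because $\gamma^\circ(\hat u)\le\|\hat u\|_1\le2\hat u_0$. By (1) and subadditivity,

$$\tfrac14f(\sigma x_i)\le f(\sigma\hat u_0x_i)\le f\big((\sigma Nw_i-\beta)^+\big)+f(|\beta|)+f(\sigma N\Delta).$$

Summing over $i$ and using (13) gives $\sum_if(\sigma x_i)\le8F$. For $x_i\le K^{-c}$, (1) gives $f(\sigma x_i)\ge x_iK^cf(\sigma K^{-c})$. By Theorem 8(ii) and (11), in both cases

$$F\ge\tfrac18K^{1+c-\varepsilon'}f(\sigma K^{-c})\ge K^{1+c(1-p)-\varepsilon'-o(1)}f(\sigma).\tag{14}$$

By (10), the quotient of (14) and (12) exceeds $d^{(1-\theta)(1-p)-\varepsilon}$ by a positive power of $K$. Estimating the cost of the returned hyperplane within a constant factor therefore decides satisfiability. The time needed is $2^{O(K^{(1+c+\varepsilon')\theta})}=2^{o(K)}$, contrary to the hypothesis. □

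Combining Theorem 9 with Theorem 3 for $t=\lceil d^\theta\rceil$ gives the trade-off.

**Corollary 10** *Assume the randomized ETH and let $0<\theta<1$. Consider Problem (2) with a common cost $f\in\mathcal F$, repetitions being allowed. The infimum of the exponents $\alpha$ for which the ratio $O(d^\alpha)$ is attainable, in randomized time $2^{O(d^\theta)}$ times a polynomial, is*

*(i) $1-\theta$, for every $q$, if $f$ satisfies (4) with $p=0$;*

*(ii) $(1-\theta)(1-p)$, for $q=1$, if $f$ satisfies both (3) and (4) with the same $p<1$.*

Part (i) covers the number of misclassified points and the costs $\min\{s/C,1\}$, $1-e^{-Cs}$ and $\log(1+s)$. Part (ii) covers the powers $s^p$. For example, counting errors within a factor $\sqrt d$ takes time exponential in $d^{1/2}$, up to an arbitrarily small change in the exponent. The lower bound applies to every method, and so also limits what local search over the hyperplanes through $d$ data points can guarantee. Since the reduction is polynomial, taking $c$ large shows in addition that the ratio $d^{1-p-\varepsilon}$ is NP-hard under (4).

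## 5 Application to approximation

Let $X$ be a finite set of rational points of $\mathbb R^d$, not contained in a hyperplane. The approximation problem asks for a hyperplane close to all points of $X$:

$$\min_{u\ne0,\ \beta}\ \sum_{a\in X}f_a\!\left(\frac{|\langle u\,;a\rangle-\beta|}{\gamma^\circ(u)}\right).\tag{17}$$

We keep the number (17) that this problem has in Plastria and Carrizosa (2014), who observed that it is the case $A=B=X$ of (2). The instances of Theorem 9 are not of this form, and we claim no lower bound for it. Theorem 3, however, applies as it stands.

**Corollary 11** *Let all costs $f_a\in\mathcal F$ satisfy (3) with the same $C$ and $p$, and let $1\le t\le d$ be an integer. For $\ell_q$ distances, Problem (17) can be solved within a factor $O\big((d/t)^{1-p/q}\log(2d/t)\big)$, with probability at least $2/3$, in time $2^{O(t)}$ times a polynomial in the input size.*
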